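\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\operatorname{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf An Elementary Proof of the Sobolev Norm Rates\\
for Vector-Valued Regularized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the upper learning rates established by Li,
Meunier, Mollenhauer and Gretton for kernel ridge regression with outputs in a Hilbert
space. It covers their theorem in full: every interpolation norm, both regularization
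regimes, and regression functions that are misspecified and unbounded. We use no
truncation, no $L_q$-embedding, and no Bernstein inequality for vectors or for operators.
The probabilistic part consists of Markov's inequality, Chebyshev's inequality and the
exchange of one sample point. The proof also shows that four moments of the noise are
enough, and that the confidence parameter can be removed from the error bound.
\end{abstract}

\section{Introduction}

The convergence rates of kernel ridge regression are known even when the outputs are
infinite-dimensional and the target lies outside the hypothesis space, but their proofs
have become long. Let $D=\{(x_k,y_k)\}_{k=1}^n$ consist of independent copies of a pair
$(X,Y)$ with law $P$ on $E_X\times\cY$, where $\cY$ is a separable real Hilbert space. The
regression function $F_*(x)=\E[Y\mid X=x]$ is estimated by
\begin{equation}\label{eq:rls}
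\hat F_\lambda=\argmin_{F\in\cG}\Big\{\frac1n\sum_{k=1}^n\|y_k-F(x_k)\|_{\cY}^2
+\lambda\|F\|_{\cG}^2\Big\},
\end{equation}
where $\lambda>0$ and $\cG$ is a vector-valued reproducing kernel Hilbert space (RKHS).
The main theorem of \citet[Theorem~3]{li2024} bounds $\hat F_\lambda-F_*$ in a scale of
norms running from $L_2$ to $\cG$. This note gives a simpler proof of that theorem.

\paragraph{Related work.}
\citet{fischer2020} proved these rates for scalar outputs and bounded $F_*$, using
Bernstein inequalities for operators and for Hilbert space-valued sums.
\citet{zhang2023,zhang2024} removed the boundedness assumption by truncating $F_*$ and
controlling its tail through an $L_q$-embedding, obtained by real interpolation.
\citet{li2024} extended both arguments to general $\cY$. Section~\ref{sec:related}
discusses other proofs and the origin of the ideas used here.

\paragraph{Contributions of this work.}
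We keep the usual error decomposition and change the treatment of each of its three random
terms; see Table~\ref{tab:tools}.
\begin{itemize}
\item \textbf{\textit{Unbounded targets without truncation.}} The random term created by
misspecification has a second moment smaller than the squared bias by a factor of order
$1/(n\lambda^\alpha)$, where $\alpha$ is the embedding exponent. This factor tends to zero
in both regimes, so Markov's inequality suffices. Bounded and unbounded targets no longer
need separate proofs.
\item \textbf{\textit{No concentration theorem as input.}} The noise is handled by computing
one variance. For the empirical covariance we exchange one sample point, as in
\citet{mackey2014}, and read the required bound directly from the resulting inequality.
\item \textbf{\textit{One bound for both regimes.}} Both rates follow from a finite-sample
inequality with explicit constants (Theorem~\ref{th:finite}), which assumes only a fourth
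moment of the noise.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabularx}{\textwidth}{|l|X|l|}\hline
Quantity & \citet{li2024} & This work\\\hline
Misspecification & sup-norm bounds, truncation, Bernstein inequality in Hilbert space
 & Markov's inequality\\\hline
Tail of $F_*$ & $L_q$-embedding, from real interpolation & not needed\\\hline
Noise & Bernstein inequality in Hilbert space & Chebyshev's inequality\\\hline
Covariance & operator Bernstein inequality, which rests on Lieb's concavity theorem
 & exchange of one point\\\hline
\end{tabularx}
\caption{Tools used in the two proofs of the upper rates.}\label{tab:tools}
\end{table}

\paragraph{Organisation of this paper.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:upper} states the upper rates.
Their entire proof is Appendix~\ref{app:upper}. As a complement, Section~\ref{sec:lower}
and Appendix~\ref{app:lower} record the accompanying lower bound.
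Section~\ref{sec:related} reviews earlier work.

\section{Mathematical Preliminaries}\label{sec:prelim}

The setting is that of \citet{li2024}. We write $\pi$ for the law of $X$ and assume
$\E\|Y\|^2<\infty$. The symbol $u\otimes v$ denotes the operator
$w\mapsto\langle v,w\rangle u$, and $\preceq$ is the usual order on self-adjoint operators.
Norms and inner products of operators are always Hilbert--Schmidt, so that
$\langle u\otimes v,u'\otimes v'\rangle=\langle u,u'\rangle\langle v,v'\rangle$.

\medskip\noindent{\bf Scalar RKHS:}
Let $k_X$ be a kernel on $E_X$ with RKHS $\cH_X$. Throughout, $\cH_X$ is separable and, for
$\pi$-almost every $x$, the function $k_X(\cdot,x)$ is measurable and
$k_X(x,x)\le\kappa_X^2$. The map $I_\pi:\cH_X\to L_2(\pi)$ sending $f$ to its equivalence
class $[f]$ is then Hilbert--Schmidt. Its singular value decomposition provides numbers
$\mu_1\ge\mu_2\ge\dots>0$ and functions $e_i\in\cH_X$, indexed by a finite or countable set
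$I$, such that $([e_i])_{i\in I}$ is orthonormal in $L_2(\pi)$ and
$(\sqrt{\mu_i}\,e_i)_{i\in I}$ is an orthonormal basis of $(\ker I_\pi)^\perp$
\citep{steinwart2012}.

\medskip\noindent{\bf Vector-valued RKHS:}
The space $\cG$ has kernel $k_X\Id_{\cY}$. Equivalently, it is the Hilbert tensor product
$\cY\otimes\cH_X$, with $y\otimes f$ read as the function $x\mapsto f(x)y$.

\medskip\noindent{\bf Interpolation Spaces:}
For $r\ge0$, the space $[\cG]^r\subseteq L_2(\pi;\cY)$ consists of the sums
$F=\sum_i a_i[e_i]$ with $a_i\in\cY$ and
\[
\|F\|_r^2:=\sum_{i\in I}\mu_i^{-r}\|a_i\|^2<\infty .
\]
This is Definition~2 of \citet{li2024} written in a basis. In particular $\|\cdot\|_0$ is
the $L_2$-norm. When $\cY=\mathbb R$ the space is denoted $[\cH]_X^r$.

\section{Upper Learning Rates}\label{sec:upper}

Fix exponents $0<p\le\alpha\le1$, $0\le\gamma\le1$ and $\gamma<\beta\le2$, and constants
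$c_1,A,\sigma,R>0$ and $B\ge0$. The hypotheses, with their customary labels, are
\begin{gather}
\mu_i\le c_1i^{-1/p}\quad\text{for all }i\in I,\tag{EVD}\label{evd}\\
\|f\|_{L_\infty(\pi)}\le A\|f\|_\alpha\quad\text{for all }f\in[\cH]_X^\alpha,
\tag{EMB}\label{emb}\\
F_*\in[\cG]^\beta\quad\text{and}\quad\|F_*\|_\beta\le B,\tag{SRC}\label{src}\\
\E\big[\|Y-F_*(X)\|^q\mid X\big]\le\tfrac12\,q!\,\sigma^2R^{q-2}
\quad\text{a.s., for all integers }q\ge2.\tag{MOM}\label{mom}
\end{gather}

\begin{theo}[Upper learning rates; \citealp{li2024}, Theorem 3]\label{th:upper}
Assume \eqref{evd}, \eqref{emb}, \eqref{src} and \eqref{mom}. Choose $\lambda_n$ and define
$r_n$ as follows.
\begin{enumerate}
\item If $\beta+p\le\alpha$, take $\lambda_n=\Theta\big((n/\log^\theta n)^{-1/\alpha}\big)$
with $\theta>1$, and $r_n=(n/\log^\theta n)^{-(\beta-\gamma)/\alpha}$.
\item If $\beta+p>\alpha$, take $\lambda_n=\Theta\big(n^{-1/(\beta+p)}\big)$ and
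$r_n=n^{-(\beta-\gamma)/(\beta+p)}$.
\end{enumerate}
There is a constant $J>0$, depending on neither $n$ nor $\tau$, such that for every
$\tau>\log5$ and all sufficiently large $n$,
\[
P^n\Big(\big\|[\hat F_{\lambda_n}]-F_*\big\|_\gamma^2\le\tau^2Jr_n\Big)\ge1-5e^{-\tau}.
\]
\end{theo}

As in the original \citep[Remark~6]{li2024}, the threshold for $n$ depends on $\tau$. We
deduce the theorem from a bound that holds for every $n$ and $\lambda$. Set
\begin{equation}\label{eq:LN}
L:=A^2\lambda^{-\alpha},\qquad N:=c_*\lambda^{-p},\qquad
c_*:=\begin{cases}c_1^p/(1-p)&\text{if }p<1,\\ A^2&\text{if }p=1.\end{cases}
\end{equation}

\begin{theo}[Finite-sample bound]\label{th:finite}
Assume \eqref{evd}, \eqref{emb}, \eqref{src}, and that
$\E[\|Y-F_*(X)\|^4\mid X]\le M^4$ almost surely for some $M>0$. For all $n\ge1$ and
$\lambda>0$,
\begin{equation}\label{eq:finite}
\big\|[\hat F_\lambda]-F_*\big\|_\gamma^2
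\le\lambda^{-\gamma}\Big(18B^2\lambda^\beta+16M^2\frac Nn\Big)
\end{equation}
holds outside an event of probability at most
\[
\eta(n,\lambda):=\frac Ln+\frac3N+4N\exp\Big(-\frac n{28L}\Big).
\]
\end{theo}

\begin{rem}[Constants]
In both regimes $\eta(n,\lambda_n)\to0$. Hence Theorem~\ref{th:upper} remains true without
the factor $\tau^2$, and with \eqref{mom} assumed only for $q=4$. The threshold for $n$
depends only on $\tau$, the sequence $(\lambda_n)$, the exponents, $c_1$ and $A$. Neither the
threshold nor $J$ involves an $L_q$-norm of $F_*$ or a lower bound on $\mu_1$.
\end{rem}

\begin{rem}[Size of the threshold]
Theorem~\ref{th:upper} does not specify how the threshold grows with $\tau$, and we do not
optimize this. Our failure probability is $O(\log^{-\theta}n)$ in the first regime and a
negative power of $n$ in the second. For unbounded $F_*$, the truncation step of
\citet{li2024} incurs terms of the same two kinds, with better exponents. For bounded
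$F_*$, their Bernstein inequality gives a much smaller threshold than ours when $\tau$ is
large.
\end{rem}

\section{Lower Bound}\label{sec:lower}

The rate in the second regime cannot be improved. This is a separate result, and it plays
no part in the proof of Theorem~\ref{th:upper}. We include a textbook-style proof so that
optimality can also be checked here.

\begin{theo}[Lower learning rates; \citealp{li2024}, Theorem 5]\label{th:lower}
Let $\cY\ne\{0\}$ and $B>0$, and suppose that $c_2i^{-1/p}\le\mu_i\le c_1i^{-1/p}$ for all
$i\ge1$, with $c_2>0$. There is $J>0$ with the following property. For every measurable
learning method $D\mapsto\hat F_D$, every $\tau>0$ and all sufficiently large $n$, some $P$
with marginal $\pi$ satisfies \eqref{src}, \eqref{mom} and
\[
P^n\Big(\big\|[\hat F_D]-F_*\big\|_\gamma^2\ge\tau^2Jn^{-\frac{\beta-\gamma}{\beta+p}}\Big)
\ge1-25\tau .
\]
\end{theo}

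\section{Related Work}\label{sec:related}

The closest works are \citet{li2024} and its scalar predecessors
\citep{fischer2020,zhang2023,zhang2024}. \citet{meunier2024} extend the rates to
vector-valued spectral algorithms. The deterministic part of our proof, namely
Lemma~\ref{lma:det} and identity~\eqref{eq:error}, is the standard integral operator
calculation \citep{smale2007,caponnetto2007,fischer2020}. We rederive it in coordinates.

Controlling the approximation error through its second moment is familiar for least squares
on finite-dimensional spaces \citep{cohen2013,belloni2015}, where it is paired with a matrix
concentration theorem. For ridge regression, \citet{hsu2014} remark that their almost sure
bound on the approximation error can be relaxed to moment conditions. \citet{wang2026}
combines the Chebyshev and Bernstein inequalities to treat misspecified ridge regression with
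random features, for scalar outputs, in the $L_2$-norm and in the second regime. We
therefore do not claim the second-moment idea as new. Our point is that it gives all of
Theorem~\ref{th:upper}, including the stated confidence level, and that both Bernstein
inequalities can be removed as well. Optimal rates under finitely many noise moments were
obtained earlier from a Fuk--Nagaev inequality \citep{mollenhauer2025,wang2026}. Our
Lemma~\ref{lma:noise} uses only the classical variance computation for a degenerate
$U$-statistic.

Bounds like Lemma~\ref{lma:cov} are known, with a better constant in the exponent, as
consequences of Lieb's theorem \citep{tropp2015,minsker2017}. Our proof uses the method of
exchangeable pairs \citep{chatterjee2007} in the matrix form of \citet{mackey2014}, and
\eqref{eq:trace} is their mean value trace inequality. They work with finite matrices and
integrate a differential inequality for the trace moment generating function. We use a
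single value of its parameter, which removes the integration and works unchanged in
infinite dimension.

\citet{mourtada2022} also avoid matrix concentration, by a leave-one-out argument. They bound
the expected $L_2$-error in a well-specified model, and their bound contains the factor
$1+\kappa_X^2/(n\lambda)$. In Theorem~\ref{th:upper} this factor diverges whenever
$\max\{\alpha,\beta+p\}<1$.

\begin{thebibliography}{99}\small

\bibitem[Belloni et~al.(2015)]{belloni2015}
A.~Belloni, V.~Chernozhukov, D.~Chetverikov and K.~Kato. Some new asymptotic theory for
least squares series: pointwise and uniform results. \emph{J. Econometrics}, 186, 2015.

\bibitem[Caponnetto and De~Vito(2007)]{caponnetto2007}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm.
\emph{Found. Comput. Math.}, 7, 2007.

\bibitem[Chatterjee(2007)]{chatterjee2007}
S.~Chatterjee. Stein's method for concentration inequalities.
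\emph{Probab. Theory Related Fields}, 138, 2007.

\bibitem[Cohen et~al.(2013)]{cohen2013}
A.~Cohen, M.~A. Davenport and D.~Leviatan. On the stability and accuracy of least squares
approximations. \emph{Found. Comput. Math.}, 13, 2013.

\bibitem[Fischer and Steinwart(2020)]{fischer2020}
S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares
algorithms. \emph{J. Mach. Learn. Res.}, 21, 2020.

\bibitem[Hsu et~al.(2014)]{hsu2014}
D.~Hsu, S.~M. Kakade and T.~Zhang. Random design analysis of ridge regression.
\emph{Found. Comput. Math.}, 14, 2014.

\bibitem[Li et~al.(2024)]{li2024}
Z.~Li, D.~Meunier, M.~Mollenhauer and A.~Gretton. Towards optimal Sobolev norm rates for the
vector-valued regularized least-squares algorithm. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Mackey et~al.(2014)]{mackey2014}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell and J.~A. Tropp. Matrix concentration
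inequalities via the method of exchangeable pairs. \emph{Ann. Probab.}, 42, 2014.

\bibitem[Meunier et~al.(2024)]{meunier2024}
D.~Meunier, Z.~Shen, M.~Mollenhauer, A.~Gretton and Z.~Li. Optimal rates for vector-valued
spectral regularization learning algorithms. arXiv:2405.14778, 2024.

\bibitem[Minsker(2017)]{minsker2017}
S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators.
\emph{Statist. Probab. Lett.}, 127, 2017.

\bibitem[Mollenhauer et~al.(2025)]{mollenhauer2025}
M.~Mollenhauer, N.~M\"ucke, D.~Meunier and A.~Gretton. Regularized least squares learning
with heavy-tailed noise is minimax optimal. arXiv:2505.14214, 2025.

\bibitem[Mourtada and Rosasco(2022)]{mourtada2022}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design.
\emph{C. R. Math.}, 360, 2022.

\bibitem[Smale and Zhou(2007)]{smale2007}
S.~Smale and D.-X. Zhou. Learning theory estimates via integral operators and their
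approximations. \emph{Constr. Approx.}, 26, 2007.

\bibitem[Steinwart and Scovel(2012)]{steinwart2012}
I.~Steinwart and C.~Scovel. Mercer's theorem on general domains: on the interaction between
measures, kernels, and RKHSs. \emph{Constr. Approx.}, 35, 2012.

\bibitem[Tropp(2015)]{tropp2015}
J.~A. Tropp. An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.}, 8, 2015.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wang(2026)]{wang2026}
C.~Wang. On the optimality of random features under general conditions: misspecified cases
and robust learning. arXiv:2610.18333, 2026.

\bibitem[Zhang et~al.(2023)]{zhang2023}
H.~Zhang, Y.~Li, W.~Lu and Q.~Lin. On the optimality of misspecified kernel ridge
regression. In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Zhang et~al.(2024)]{zhang2024}
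H.~Zhang, Y.~Li and Q.~Lin. On the optimality of misspecified spectral algorithms.
\emph{J. Mach. Learn. Res.}, 25, 2024.

\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proof of Theorems~\ref{th:upper} and~\ref{th:finite}}\label{app:upper}

\paragraph{Structure of the proof.}
We write the error as the solution of one linear equation, bound the bias, and then bound
the three random quantities in that equation. Assume the hypotheses of
Theorem~\ref{th:finite}. We may suppose $L\le n$, since otherwise $\eta(n,\lambda)>1$. Let
$\hat\E$ denote the average over the sample, and define
\[
s_i:=\frac{\mu_i}{\mu_i+\lambda},\qquad
h(x):=\big(\sqrt{s_i}\,e_i(x)\big)_{i\in I}\in\ell_2(I),
\]
\[
S:=\E[h(X)\otimes h(X)]=\operatorname{diag}(s_i)\preceq\Id,\qquad
\hat S:=\hat\E[h(X)\otimes h(X)],\qquad \Delta:=S-\hat S .
\]

A countable orthonormal basis of $\ker I_\pi$ vanishes outside a single $\pi$-null set. So,
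almost surely, every function in $\cY\otimes\ker I_\pi$ vanishes at all sample points, and
the minimizer \eqref{eq:rls} lies in $\cY\otimes(\ker I_\pi)^\perp$. That space consists of
the functions $F=\sum_i\sqrt{\mu_i}\,e_ib_i$ with $b_i\in\cY$ and
$\|F\|_{\cG}^2=\sum_i\|b_i\|^2<\infty$. Let $W:\ell_2(I)\to\cY$ have columns
$w_i=\sqrt{\mu_i+\lambda}\,b_i$. Then $W$ ranges over all Hilbert--Schmidt operators, and
\[
F(x)=Wh(x),\qquad
\lambda\|F\|_{\cG}^2=\sum_i(1-s_i)\|w_i\|^2=\langle W(\Id-S),W\rangle .
\]
Setting the gradient in \eqref{eq:rls} to zero gives $\hat F_\lambda=\hat Wh$ with
$\hat W(\Id-\Delta)=\hat\E[Y\otimes h(X)]$. Put $W_\lambda:=\E[Y\otimes h(X)]$ and
$F_\lambda:=W_\lambda h$. Since $W_\lambda\Delta=(\E-\hat\E)[F_\lambda(X)\otimes h(X)]$,
\begin{equation}\label{eq:error}
(\hat W-W_\lambda)(\Id-\Delta)=(\hat\E-\E)\big[(Y-F_\lambda(X))\otimes h(X)\big]=Z_1+Z_2,
\end{equation}
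where
\[
Z_1:=(\hat\E-\E)\big[(F_*-F_\lambda)(X)\otimes h(X)\big],\qquad
Z_2:=\hat\E\big[(Y-F_*(X))\otimes h(X)\big].
\]

\subsection{Bounding the Bias and the Features}

\begin{lma}\label{lma:det}
With $L$ and $N$ as in \eqref{eq:LN}:
\begin{enumerate}
\item[(a)] $\|[F_\lambda]-F_*\|_r^2\le B^2\lambda^{\beta-r}$ for $0\le r\le\beta$;
\item[(b)] $\|[Wh]\|_\gamma^2\le\lambda^{-\gamma}\|W\|^2$ for every Hilbert--Schmidt $W$;
\item[(c)] $\|h(X)\|^2\le L$ almost surely;
\item[(d)] $\E\|h(X)\|^2=\tr S\le N$.
\end{enumerate}
\end{lma}

\begin{proof}
For $z>0$ and $u\in[0,1]$ we have $\min\{1,z\}\le z^u$, and therefore
\begin{equation}\label{eq:scalar}
s_i\le(\mu_i/\lambda)^u,\qquad 1-s_i\le(\lambda/\mu_i)^u .
\end{equation}

(a) Write $F_*=\sum_ia_i[e_i]$. The columns of $W_\lambda$ are $\sqrt{s_i}\,a_i$, so
$[F_\lambda]=\sum_is_ia_i[e_i]$. The left side is thus
$\sum_i(1-s_i)^2\mu_i^{-r}\|a_i\|^2$. Apply \eqref{eq:scalar} with $u=(\beta-r)/2$.

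(b) The left side is $\sum_is_i\mu_i^{-\gamma}\|w_i\|^2$. Apply \eqref{eq:scalar} with
$u=\gamma$.

(c) By \eqref{emb}, outside one null set we have
$|\sum_ib_i\mu_i^{\alpha/2}e_i(x)|\le A\|b\|_{\ell_2}$ for all finitely supported rational
sequences $b$. Hence $\sum_i\mu_i^\alpha e_i(x)^2\le A^2$ there. Apply \eqref{eq:scalar}
with $u=\alpha$.

(d) If $p=1$, then $\alpha=1$ and $N=L$, so (c) applies. If $p<1$, then \eqref{evd} gives
$\sum_is_i\le\int_0^\infty\min\{1,c_1z^{-1/p}/\lambda\}\,dz=(c_1/\lambda)^p/(1-p)$.
\end{proof}

\subsection{Bounding the Variance}

The first lemma takes the place of the truncation argument and the $L_q$-embedding.

\begin{lma}[Misspecification]\label{lma:res}
$\P(\|Z_1\|^2>B^2\lambda^\beta)\le L/n$.
\end{lma}

\begin{proof}
$Z_1$ is a centered average of $n$ independent copies of a Hilbert space-valued variable. By
Lemma~\ref{lma:det}(c), and (a) with $r=0$,
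\[
\E\|Z_1\|^2\le\frac1n\E\big[\|(F_*-F_\lambda)(X)\|^2\|h(X)\|^2\big]
\le\frac Ln\,B^2\lambda^\beta .
\]
Apply Markov's inequality. (If $B=0$, then $Z_1=0$ almost surely.)
\end{proof}

\begin{lma}[Noise]\label{lma:noise}
$\P(\|Z_2\|^2>2M^2N/n)\le3/N$.
\end{lma}

\begin{proof}
The variables $\xi_k:=(y_k-F_*(x_k))\otimes h(x_k)$ are independent and centered.
Conditioning on the covariates and using Lemma~\ref{lma:det}(c) and (d), we find
$\E\|\xi_k\|^2\le M^2N$, $\E\|\xi_k\|^4\le M^4LN$ and, for $k\ne l$,
\[
\E\langle\xi_k,\xi_l\rangle^2\le M^4\,\E\langle h(x_k),h(x_l)\rangle^2
=M^4\tr(S^2)\le M^4N .
\]
Expand $n^2\|Z_2\|^2=\sum_k\|\xi_k\|^2+2\sum_{k<l}\langle\xi_k,\xi_l\rangle$. The terms are
pairwise uncorrelated: those of the first sum are independent, and any other product of two
distinct terms is linear in some $\xi_l$. So $n^2\|Z_2\|^2$ has mean at most $nM^2N$ and
variance at most $(nL+2n^2)M^4N\le3n^2M^4N$. By Chebyshev's inequality, it exceeds its mean
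by more than $nM^2N$ with probability at most $3/N$.
\end{proof}

\begin{lma}[Covariance]\label{lma:cov}
$\P(\Delta\not\preceq\frac12\Id)\le4N\exp(-n/(28L))$.
\end{lma}

\begin{proof}
Let $U,V$ be compact self-adjoint operators whose difference has finite rank. Then
\begin{equation}\label{eq:trace}
\tr\big[(U-V)(e^U-e^V)\big]\le\tfrac12\tr\big[(U-V)^2(e^U+e^V)\big].
\end{equation}
Indeed, take orthonormal eigenbases with $Uu_i=a_iu_i$ and $Vv_j=b_jv_j$. We have
$\langle(U-V)u_i,v_j\rangle=(a_i-b_j)\langle u_i,v_j\rangle$, and similarly for $e^U-e^V$.
By Parseval's identity, \eqref{eq:trace} is the sum over $i,j$, with weights
$\langle u_i,v_j\rangle^2$, of the inequalities
$(a_i-b_j)(e^{a_i}-e^{b_j})\le\frac12(a_i-b_j)^2(e^{a_i}+e^{b_j})$. These hold by the
trapezoid bound for the integral of the convex function $\exp$.

Draw one more independent point $x_0\sim\pi$. Set $H_k:=h(x_k)\otimes h(x_k)$ and
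$t:=n/(7L)$. Let $\Delta'$ be $\Delta$ with $x_1$ replaced by $x_0$, so that
$\Delta-\Delta'=(H_0-H_1)/n$. Apply \eqref{eq:trace} to $U=t\Delta$ and $V=t\Delta'$ and
take expectations; all the traces are bounded random variables. Exchanging $x_0$ and $x_1$
preserves the joint law and swaps $U$ with $V$. On each side, the terms in $e^U$ and $e^V$
therefore contribute equally, and
\[
\E\tr\big[(H_0-H_1)e^{t\Delta}\big]
\le\frac t{2n}\,\E\tr\big[(H_0-H_1)^2e^{t\Delta}\big]
\le\frac17\,\E\tr\big[(H_0+H_1)e^{t\Delta}\big].
\]
The last step uses $(H_0-H_1)^2\preceq2H_0^2+2H_1^2\preceq2L(H_0+H_1)$. In the two outer
expressions we may replace $H_0$ by $S$, because $x_0$ is independent of $\Delta$, and $H_1$
by $\hat S$, because $\Delta$ is symmetric in $x_1,\dots,x_n$. Rearranging,
\begin{equation}\label{eq:key}
\E\tr\big[Qe^{t\Delta}\big]\le0,\qquad\text{where }Q:=3S-4\hat S=4\Delta-S .
\end{equation}

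Note that $Q\succeq4\Delta-\Id$ and $Q\succeq-4\hat S$. Compute the trace in an orthonormal
eigenbasis of $\Delta$. An eigenvector $u$ with eigenvalue $\delta$ contributes
$e^{t\delta}\langle Qu,u\rangle$. This is at least $e^{t/2}$ if $\delta>\frac12$, at least
$0$ if $\frac14\le\delta\le\frac12$, and at least $-4e^{t/4}\langle\hat Su,u\rangle$ if
$\delta<\frac14$. Hence
\[
\tr\big[Qe^{t\Delta}\big]\ge
e^{t/2}\,\mathbf 1\{\Delta\not\preceq\tfrac12\Id\}-4e^{t/4}\tr\hat S .
\]
Take expectations. By \eqref{eq:key} and $\E\tr\hat S=\tr S\le N$, we obtain
$\P(\Delta\not\preceq\frac12\Id)\le4Ne^{-t/4}$.
\end{proof}

\subsection{Learning Rates}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
With probability at least $1-\eta(n,\lambda)$, none of the events in
Lemmas~\ref{lma:res}--\ref{lma:cov} occurs. Then $\Id-\Delta\succeq\frac12\Id$, and
\eqref{eq:error} yields
\[
\|\hat W-W_\lambda\|\le2\|Z_1\|+2\|Z_2\|\le2B\lambda^{\beta/2}+M\sqrt{8N/n}.
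\]
By Lemma~\ref{lma:det}(a) and (b),
\[
\big\|[\hat F_\lambda]-F_*\big\|_\gamma
\le B\lambda^{(\beta-\gamma)/2}+\lambda^{-\gamma/2}\|\hat W-W_\lambda\|
\le\lambda^{-\gamma/2}\big(3B\lambda^{\beta/2}+M\sqrt{8N/n}\big).
\]
Squaring and using $(a+b)^2\le2a^2+2b^2$ gives \eqref{eq:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By \eqref{mom} with $q=4$, Theorem~\ref{th:finite} applies with $M^4=12\sigma^2R^2$. In both
regimes,
\[
\lambda_n\to0,\qquad \frac{n\lambda_n^\alpha}{\log n}\to\infty,\qquad
\frac1{n\lambda_n^{\beta+p}}=O(1).
\]
In the first, this is because $n\lambda_n^\alpha=\Theta(\log^\theta n)$ and eventually
$\lambda_n^{\beta+p}\ge\lambda_n^\alpha$. In the second, $n\lambda_n^{\beta+p}=\Theta(1)$ and
$n\lambda_n^\alpha$ grows as a positive power of $n$. In terms of \eqref{eq:LN}, the three
properties read
\[
N\to\infty,\qquad \frac n{L\log n}\to\infty,\qquad \frac Nn=O(\lambda_n^\beta).
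\]
In particular $N=O(n)$, so all three terms of $\eta(n,\lambda_n)$ tend to zero. The right
side of \eqref{eq:finite} is $O(\lambda_n^{\beta-\gamma})$, hence at most $Jr_n$ for a
constant $J$ and all large $n$. Given $\tau>\log5$, we have $\tau^2>1$, and
$\eta(n,\lambda_n)\le5e^{-\tau}$ for all large $n$. This proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Like \citet{li2024}, we put the outputs on a line in $\cY$. The rest is the standard change
of measure on a hypercube \citep[Chapter~2]{tsybakov2009}. We may assume $\tau\le1$. Fix a
unit vector $d\in\cY$ and set $\bar\sigma:=\min\{\sigma,R\}$,
$\delta:=\tau\bar\sigma/\sqrt n$ and $m:=\lfloor cn^{p/(\beta+p)}\rfloor$, with $c>0$ chosen
below. For $\omega\in\{-1,1\}^m\cup\{0\}$, let $P_\omega$ be the law of
\[
\big(X,\ (f_\omega(X)+\bar\sigma g)\,d\big),\qquad
f_\omega:=\delta\sum_{i=1}^m\omega_ie_{m+i},
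\]
where $X\sim\pi$ and $g$ is an independent standard Gaussian variable. Condition \eqref{mom}
holds because $\E|g|^q\le q!/2$ for $q\ge2$. Condition \eqref{src} holds for a small enough
$c$, independent of $n$ and $\tau$, because
\[
\|[f_\omega]d\|_\beta^2\le m\delta^2c_2^{-\beta}(2m)^{\beta/p}
\le\bar\sigma^2c_2^{-\beta}2^{\beta/p}c^{1+\beta/p}.
\]

For $\omega\ne0$, let $\Omega_\omega$ be the event
$\|[\hat F_D]-[f_\omega]d\|_\gamma^2<\mu_m^{-\gamma}\delta^2m/4$. On this event the signs of
the coefficients $\langle[\hat F_D],[e_{m+i}]d\rangle_{L_2}$, $1\le i\le m$, differ from
$\omega$ in fewer than $m/4$ places. By Hoeffding's inequality, a Hamming ball of radius
$m/4$ contains at most a fraction $e^{-m/8}$ of the cube. So each data set belongs to at most
that fraction of the events $\Omega_\omega$, and some $\omega$ has
$P_0^n(\Omega_\omega)\le e^{-m/8}$.

Under $P_\omega^n$, the log-likelihood ratio
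\[
\ell:=\log\frac{dP_\omega^n}{dP_0^n}
=\sum_{k=1}^n\Big(\frac{f_\omega(x_k)^2}{2\bar\sigma^2}
+\frac{g_kf_\omega(x_k)}{\bar\sigma}\Big)
\]
satisfies $\E|\ell|\le\tau^2m/2+\tau\sqrt m\le3\tau m/2$. By Markov's inequality, for large
$n$,
\[
P_\omega^n(\Omega_\omega)\le e^{m/16}P_0^n(\Omega_\omega)+P_\omega^n(\ell>m/16)
\le e^{-m/16}+24\tau\le25\tau .
\]
Finally,
$\mu_m^{-\gamma}\delta^2m/4\ge\tau^2\bar\sigma^2c_1^{-\gamma}m^{1+\gamma/p}/(4n)
\ge\tau^2Jn^{-(\beta-\gamma)/(\beta+p)}$ for a constant $J>0$ and all large $n$. \qed

\end{document}
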